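# On the Value Theorem for Linear Quadratic Zero-sum Difference Games with Multiplicative Randomness: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average-cost linear quadratic (LQ) zero-sum game with which Cai and Cao model a wireless networked control system under attack. Their main theorem asserts that the game has a value exactly when a modified game algebraic Riccati equation (MGARE) has a solution satisfying a strict concavity constraint. Reading the long-run cost as an upper limit, we prove the sufficiency and the value formula from a one-slot saddle point and a telescoping sum. The converse is false as stated. We prove it when the noise covariance is positive definite and the constraint is closed, with the Riccati map extended to the boundary by a limit. Examples show that neither change can be omitted. The same argument produces a Nash equilibrium with no restriction on the growth of the state. We also derive a corrected form of their verifiable sufficient condition from two trial control actions, without their kernel decomposition.

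**Index terms.** Zero-sum game, multiplicative randomness, Riccati equation, average cost, saddle-point policy.

## I. Introduction

In a wireless networked control system (WNCS), control actions reach the plant over fading channels that attackers can also use. Fading makes the input matrices random and may leave the plant uncontrollable in every single slot. The value of the associated zero-sum game is the long-run cost that the controllers can guarantee nonetheless.

For LQ differential games, Mageirou [2] and Jacobson [3] studied the infinite-horizon value, and the difficulty that the maximizer's steady-state feedback need not attain it. Sun, Yong and Zhang [4] characterized closed-loop saddle points of stochastic games by stabilizing Riccati solutions.

For difference games, the deterministic theory is developed in [5], [6]. Aberkane and Dragan [7] treated stabilizing solutions under multiplicative noise. Cai and Lau [8] studied one-player control over fading channels by means of a positive semidefinite (PSD) cone decomposition. The closest work is that of Cai and Cao [1], which contains the only earlier proof known to us of its main theorem [1, Theorem 1]. That proof computes two completed-square expressions for the finite-horizon cost and then lets the horizon grow.

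This paper gives a shorter proof, which works directly with infinite-horizon policies. The contributions are as follows.

- **Existence of the value.** Theorem 1 proves the sufficiency and the value formula of [1, Theorem 1] under a weaker Riccati hypothesis, for any noise covariance. For positive definite noise covariance it gives an exact converse, with the constraint closed.
- **Corrections.** The printed necessity claim fails on the boundary of the constraint and for degenerate noise. The printed minimality claim fails for solutions outside the constraint. These claims cannot be proved as they stand, and Section IV gives counterexamples.
- **Verifiable condition.** Theorems 2 and 3 prove [1, Theorem 4] with corrected constants. The constants of [1] are recovered, up to a transpose, when $\|A\|>1$ and the attackers' channel matrix has uncorrelated entries.

Several ingredients are classical. The saddle-point form of the Riccati map and its monotone iteration come from [5], [6], and the telescoping step is a dissipation inequality [9]. Giving the maximizer finite-horizon strategies goes back to [2], and concatenating them in growing blocks is a device from repeated games [10]. Bounding a Riccati map by a trial gain is used in [11], and (17) below is the parallel-sum inequality of [12]. All of these steps are proved here.

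*Notation.* For symmetric $P$, we write $|x|_P^2=x^TPx$. The symbols $\|\cdot\|$, $\rho(\cdot)$ and $(\cdot)^+$ denote the spectral norm, the spectral radius and the pseudo-inverse. Matrices are compared in the PSD order.

## II. System Model

### A. Plant and Channels

Stacking the actions of all controllers into $u_k$, and those of all attackers into $v_k$, turns the model of [1] into

$$x_{k+1}=Ax_k+B_ku_k+C_kv_k+w_k, \tag{1}$$

where $x_0$ is deterministic. Here $B_k$ and $C_k$ are the matrices $\mathbf B^c(k)$ and $\mathbf B^a(k)$ of [1].

**Assumption 1** *(Randomness).* The sequences $\{B_k\}$, $\{C_k\}$, $\{w_k\}$ are each i.i.d. and are mutually independent. The noise has mean zero and finite covariance $\Omega$, and $\mathbb E\|C_k\|^2<\infty$.

The last condition is needed to write down the MGARE. No moment of $B_k$ is required. In the notation of [1], $\Omega=\mathbf W+\sum_i\mathbf B_i\mathbf V\mathbf B_i^T$ (the transposes are interchanged there). We write $B,C$ for generic samples, and put $\bar C=\mathbb EC$ and $\tilde C=C-\bar C$.

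### B. Zero-sum Game Formulation

A control policy $\mu$ and an attack policy $\nu$ choose $u_k$ and $v_k$ as Borel functions of $(x_0,B_0,\dots,x_k,B_k)$. For weights $Q,R^c,R^a\succ0$, let

$$c_k=\mathbb E\big[|x_{k+1}|_Q^2+|u_k|_{R^c}^2-|v_k|_{R^a}^2\big],\qquad J(\mu,\nu)=\limsup_{K\to\infty}\frac1K\sum_{k<K}c_k .$$

**Definition 1** *(Value).* The value exists if $\overline J=\inf_\mu\sup_\nu J$ and $\underline J=\sup_\nu\inf_\mu J$ are equal and finite. It is then denoted by $J^*$.

The cost in [1] is written as a limit of expectations, and for general Borel policies neither need exist. We settle the first point by taking the upper limit, as in [8].

For the second point, the side that first uses an action that is not square integrable loses. For the controllers this refers to both $u_k$ and $B_ku_k$. Thus $J=+\infty$ if the controllers lose and $J=-\infty$ if the attackers lose, with ties resolved arbitrarily. Each policy constructed below has a square-integrable action whenever $x_k$ is square integrable, so it never loses in this way. We may therefore assume in the proofs that all states and actions are square integrable.

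## III. Conditions for the Existence of Game Value

### A. Modified GARE

Put $L=[B\ \ \bar C]$ and

$$\Delta(P)=R^a-\mathbb E[C^TPC],\qquad \Phi=\begin{bmatrix}R^c+B^TPB&B^TP\bar C\\ \bar C^TPB&-\Delta(P)\end{bmatrix}.$$

The MGARE is $P=f(P)$, where

$$f(P)=Q+A^T\,\mathbb E\big[P-PL\Phi^{-1}L^TP\big]A. \tag{2}$$

The strict constraint set is $\mathcal R=\{P\succ0:\Delta(P)\succ0\}$. The condition of [1, Theorem 1] is that *the MGARE has a solution in $\mathcal R$*.

For fixed $(x,B)$ and $P\succ0$, define the one-slot cost

$$h_P(u,v)=|u|_{R^c}^2-|v|_{R^a}^2+\mathbb E_C|Ax+Bu+Cv|_P^2 .$$

**Lemma 1** *(One-slot Saddle Point).* For $P\in\mathcal R$, the pair $(u_P,v_P)=-\Phi^{-1}L^TPAx$ is a saddle point of $h_P$. The norms of $u_P$, $Bu_P$ and $v_P$ are $O(|x|)$, uniformly in $B$. The saddle value $m_P$ is nonnegative and satisfies

$$\mathbb E_B\,m_P=|x|^2_{f(P)-Q}, \tag{3}$$

$$m_{P'}\ge m_P+|u_{P'}-u_P|_{R^c}^2\quad\text{for }P\preceq P'\text{ in }\mathcal R. \tag{4}$$

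*Proof:* See Appendix A.

Hence $f\succeq Q$ and $f$ is monotone on $\mathcal R$. If $P\succ0$ and $\Delta(P)\succeq0$, then $tP\in\mathcal R$ for $0<t<1$, because $R^a\succ0$. Let $\mathcal D$ be the set of those $P$ for which the increasing limit

$$f(P):=\lim_{t\uparrow1}f(tP) \tag{5}$$

is finite. We call $\mathcal D$ the closed constraint set.

For $P\in\mathcal R$ we have $m_{tP}\uparrow m_P$, so (5) agrees with (2) by monotone convergence. The extended map is monotone on $\mathcal D$. Every positive definite matrix below an element of $\mathcal D$ belongs to $\mathcal D$.

**Lemma 2** *(Control on the Boundary).* For each $P\in\mathcal D$ there is a Borel feedback $u_P(x,B)$ with

$$\mathbb E_B\sup_vh_P(u_P,v)\le|x|^2_{f(P)-Q},\qquad \mathbb E_B\big[|u_P|^2+|Bu_P|^2\big]=O(|x|^2).$$

For $P\in\mathcal R$ it is the feedback of Lemma 1.

*Proof:* See Appendix A.

### B. Finite-Time Horizon Bounds

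Consider the recursion

$$P_0=Q,\qquad X_n=\tfrac{n+1}{n+2}P_n,\qquad P_{n+1}=f(X_n). \tag{6}$$

It *stops* at the first $n$ with $\Delta(P_n)\not\succeq0$. Before that, $X_n\in\mathcal R$, which is the purpose of the scalar factor. Since $P_1\succeq P_0$ and $f$ is monotone, both sequences are nondecreasing.

If $P_N$ is defined, an *$N$-block* consists of $N$ consecutive slots in which the attackers use the feedbacks $v_{X_{N-1}},\dots,v_{X_0}$, in that order.

**Lemma 3** *(Guaranteed Costs).*

(a) If $P\in\mathcal D$ and $f(P)\preceq P$, then the stationary feedback $u_P$ ensures, against every attack policy,

$$\sum_{k<K}c_k\le|x_0|^2_{P-Q}+K\operatorname{Tr}(P\Omega). \tag{7}$$

(b) An $N$-block starting in slot $s$ ensures, against every control policy,

$$\sum_{k=s}^{s+N-1}c_k\ge\mathbb E|x_s|^2_{P_N-Q}+\sum_{n<N}\operatorname{Tr}(X_n\Omega). \tag{8}$$

*Proof:* See Appendix B.

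The first term on the right of (8) is nonnegative. The attackers can therefore start a new block from any state, and no estimate on the growth of the state is needed.

### C. General Sufficient and Necessary Condition

**Theorem 1** *(Existence of the Value).* Let Assumption 1 hold.

(a) Suppose that $f(P)\preceq P$ for some $P\in\mathcal D$, as is the case if the MGARE has a solution in $\mathcal R$. Then $P^*=\lim_nf^n(Q)$ exists and is the least solution of the MGARE in $\mathcal D$. It satisfies $P^*\preceq P$, so $P^*\in\mathcal R$ whenever $P\in\mathcal R$. The value exists and

$$J^*=\operatorname{Tr}(P^*\Omega).$$

(b) Suppose that $\Omega\succ0$. If $\overline J<\infty$, then the MGARE has a solution in $\mathcal D$.

Thus, for $\Omega\succ0$, the value exists if and only if the MGARE has a solution in $\mathcal D$.

*Proof:* See Appendix C.

The equivalence printed in [1] survives away from a threshold.

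**Corollary 1** *(Strict Constraint).* Let $\Omega\succ0$ and $R^a=\gamma R_0$ with $R_0\succ0$. For all $\gamma>0$ with at most one exception, the value exists if and only if the MGARE has a solution in $\mathcal R$.

*Proof:* Suppose the value exists at $\gamma$, and let $P^*$ be the corresponding solution. Increasing $\gamma$ makes $\Delta(P^*)$ positive definite. It also lowers the one-slot costs, and hence $f(P^*)$. By Theorem 1(a), there is a solution in $\mathcal R$ at every larger $\gamma$. So only the smallest $\gamma$ at which the value exists can be exceptional. ∎

### D. Verifiable Sufficient Condition

Put $\Gamma=B(R^c)^{-1}B^T$ and $g(T)=Q+\mathbb E[A^T(\Gamma+T^{-1})^{-1}A]$ for $T\succ0$. Minimizing a quadratic and applying the matrix inversion lemma gives

$$|x|^2_{g(T)-Q}=\mathbb E_B\min_u\big(|u|_{R^c}^2+|Ax+Bu|_T^2\big). \tag{9}$$

**Theorem 2** *(Explicit Attack Weight).* Let $T\succ0$ satisfy $G:=g(T)\prec T$. Suppose that

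$$R^a\succ\bar C^T(G^{-1}-T^{-1})^{-1}\bar C+\mathbb E[\tilde C^TG\tilde C]. \tag{10}$$

Then $G\in\mathcal R$ and $f(G)\preceq G$, so the value exists. If the entries of $C$ are uncorrelated with variances at most $\sigma^2$, the last term in (10) may be replaced by $\sigma^2\operatorname{Tr}(T)I$, as in [1].

*Proof:* See Appendix D.

Let $M=(I-\Gamma\Gamma^+)A$, which is $A$ followed by the orthogonal projection onto $\ker B^T$. The spectral condition of [1] is

$$\rho\big(\mathbb E[M\otimes M]\big)<1. \tag{11}$$

**Theorem 3** *(Verifiable Condition).* Assume (11), and let $T_0$ solve $T_0=\mathbb E[M^TT_0M]+I$. Then $T_0\succeq I$, and $T=cT_0$ satisfies $g(T)\prec T$ whenever $c>0$ and

$$c>\|Q\|+\|A\|^2\,\mathbb E\min\{\operatorname{Tr}\Gamma^+,\,c\|T_0\|\}. \tag{12}$$

All sufficiently large $c$ satisfy (12). For any such $T$, the value exists for every $R^a$ satisfying (10).

If $\|A\|>1$, one may take the constant $c_\xi=\|A\|^2(\kappa_\xi+\|Q\|)$ of [1], for all sufficiently small $\xi>0$. Here $\kappa_\xi=\mathbb E[\mathbf 1_{E_\xi}\operatorname{Tr}\Gamma^+]$, and $E_\xi$ is the event that all nonzero eigenvalues of $\Gamma$ exceed $\xi$.

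*Proof:* See Appendix D.

In vector form, $\operatorname{vec}T_0=(I-\mathbb E[M\otimes M]^T)^{-1}\operatorname{vec}I$. The formula for $\mathbf T^*$ in [1] omits this transpose.

### E. Comparison with Existing Literature

The proof of [1, Theorem 1] rests on three lemmas about $f$ that are stated there without proof, on two Schur-complement representations of the entire finite-horizon cost, and on a Hessian computation. Here the matrix algebra is confined to one slot, and the representations are replaced by the telescoping bounds (7) and (8).

The argument in [1] also exchanges the limit in $K$ with the infimum and supremum over policies. We need no such exchange. Remark 1 shows that Theorem 1 also holds if the value is defined as the limit of the finite-horizon values.

For the verifiable condition, [1] uses a PSD kernel decomposition, block-matrix estimates, a perturbation of the spectral radius, and an implicit equation for an auxiliary matrix. Appendix D replaces these by two trial actions and one scalar inequality.

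## IV. Examples and Tightness Analysis

The following examples show why the statements of [1] have to be changed. Each is realized in the model of [1] by one actuator with identity gain. Unspecified weights, and $\Omega$ unless specified, are identity matrices.

**Example 1** *(The Constraint Must Be Closed).* In dimension one, take $A=0$ and $B=C=1$. Then $c_k=1+2\mathbb E[u_k^2+u_kv_k]$. The policies $u\equiv0$ and $v\equiv0$ form a saddle point, so $J^*=1$. However, $f\equiv1$ and $\mathcal R=(0,1)$, so there is no solution in $\mathcal R$.

**Example 2** *(Degenerate Noise).* Take $A=2$, $B=C=0$, $\Omega=0$ and $x_0=0$. The state stays at zero and $J^*=0$. The MGARE $P=4P+1$ has no positive solution.

**Example 3** *(Minimality Needs the Constraint).* It is asserted in [1, Theorem 1] that every positive definite solution dominates $P^*$. Let $\eta=\pm1$ with equal probabilities, and take

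$$A=\tfrac12I,\quad B=0,\quad C=\begin{bmatrix}1&\eta\\0&1\end{bmatrix},\quad Q=\operatorname{diag}(8,5),\quad R^a=\operatorname{diag}(48,32).$$

For $P=\operatorname{diag}(p_1,p_2)$,

$$\Delta(P)=\operatorname{diag}(48-p_1,\,32-p_1-p_2),\qquad f(P)=Q+\tfrac14\big(P+P\Delta(P)^{-1}P\big).$$

Both $\operatorname{diag}(12,10)\in\mathcal R$ and $\operatorname{diag}(32,5)\notin\mathcal R$ solve (2). The second does not dominate $P^*$, because $P^*\succeq f(Q)\succ Q$.

**Example 4** *(Constants in the Verifiable Condition).* Both systems below have a scalar state and satisfy the hypotheses of [1, Theorem 4]. In both, $\Delta(Q)\not\succeq0$, so Theorem 1(b) shows that there is no value.

- *Correlated entries.* Take $A=2$, $B=1$, $C=\eta\,(1,\dots,1)\in\mathbb R^{1\times10}$ and $R^a=9I$. Then $\mathbf T^*\le8$ and $\sigma^2=1$, so the printed test is passed. But $\mathbb E[C^TQC]$ has the eigenvalue $10$.
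- *Small $\|A\|$.* Take $A=\frac12$, $B=0$, $C=1$ and $R^a=\frac12$. Then $\mathbf T^*=\frac13$ and $g(\mathbf T^*)=\frac{13}{12}$. The printed lower bound on $R^a$ is negative, so the test is again passed.

## V. Achievable Schemes

Let $\mu^*$ be the stationary feedback $u_{P^*}$. Let $\nu^*$ play a 1-block, then a 2-block, then a 3-block, and so on.

**Corollary 2** *(Nash Equilibrium).* Under the hypothesis of Theorem 1(a), all policies $\mu,\nu$ satisfy

$$J(\mu^*,\nu)\le\operatorname{Tr}(P^*\Omega)\le J(\mu,\nu^*). \tag{13}$$

*Proof:* This is established in the proof of Theorem 1(a).

Deviations by any subset of controllers, or of attackers, are special cases of (13). The scheme of [1, Theorem 5] is different. It sends a switching time to infinity and admits only policy pairs with prescribed state growth.

## VI. Conclusion

One saddle inequality, summed over time, gives both players' guarantees. Solvability of the MGARE under the strict constraint is sufficient for a value. Under positive definite noise covariance, solvability under the closed constraint is both necessary and sufficient. We have not characterized the existence of the value for singular $\Omega$.

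## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* With $z=(u,v)$,

$$h_P=|Ax|_P^2+2z^TL^TPAx+z^T\Phi z .$$

The first diagonal block of $\Phi$ is positive definite and the second is negative definite. Multiplying $\Phi z=0$ by $(u,-v)^T$ therefore gives $z=0$, so $\Phi$ is invertible. The stationary point $(u_P,v_P)$ is a saddle point, by convexity in $u$ and concavity in $v$. Its value is $x^TA^T(P-PL\Phi^{-1}L^TP)Ax$.

Since $h_P(0,\cdot)$ does not involve $B$, there is a constant $b$ independent of $B$ such that

$$|u_P|_{R^c}^2+|Ax+Bu_P|_P^2=h_P(u_P,0)\le m_P\le h_P(0,v_P)\le b|x|^2-\tfrac12|v_P|^2_{\Delta(P)}.$$

This proves the norm bounds and $0\le m_P\le b|x|^2$. Taking expectations of the saddle value gives (3). Finally,

$$m_{P'}\ge h_{P'}(u_{P'},v_P)\ge h_P(u_{P'},v_P)=m_P+|u_{P'}-u_P|^2_{R^c+B^TPB},$$

which gives (4). ∎

*Lemma 2.* As $t\uparrow1$, $m_{tP}$ increases to a limit $m$ with $\mathbb E_B\,m=|x|^2_{f(P)-Q}$. Where $m$ is finite, (4) shows that $u_{tP}$ is Cauchy. Define $u_P$ as its limit there, and as zero elsewhere. Where $m$ is finite, every $v$ satisfies

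$$h_P(u_P,v)=\lim_{t\uparrow1}h_{tP}(u_{tP},v)\le m.$$

This gives the first assertion. The choice $v=0$ gives the second. ∎

### B. Proof of Lemma 3

The pair $(C_k,w_k)$ is independent of the information available in slot $k$, and $w_k$ is centered and independent of $C_k$. Hence every $P\succ0$ satisfies

$$c_k+\mathbb E|x_{k+1}|^2_{P-Q}=\mathbb E\,h_P(u_k,v_k)+\operatorname{Tr}(P\Omega), \tag{14}$$

where $h_P$ is taken at $(x_k,B_k)$. Note also that $B_k$ is independent of $x_k$.

(a) By (14), Lemma 2 and $f(P)\preceq P$,

$$c_k\le\mathbb E|x_k|^2_{P-Q}-\mathbb E|x_{k+1}|^2_{P-Q}+\operatorname{Tr}(P\Omega).$$

Sum over $k<K$ and use $P\succeq f(P)\succeq Q$.

(b) In the slot where $v_{X_n}$ is played, $h_{X_n}(u_k,v_k)\ge m_{X_n}$ whatever $u_k$ is. By (14), (3) and $X_n\preceq P_n$,

$$c_k\ge\mathbb E|x_k|^2_{P_{n+1}-Q}-\mathbb E|x_{k+1}|^2_{P_n-Q}+\operatorname{Tr}(X_n\Omega).$$

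Sum over the block and use $P_0=Q$. ∎

### C. Proof of Theorem 1

We first record two facts about the recursion (6).

*Fact 1. If it never stops, then every $\mu$ satisfies*

$$J(\mu,\nu^*)\ge\lim_n\operatorname{Tr}(X_n\Omega)\in[0,\infty]. \tag{15}$$

By (8), the average cost at the end of the $j$-th block is at least the mean of the numbers $\operatorname{Tr}(X_n\Omega)$ over the pairs $0\le n<N\le j$. These numbers are nonnegative and nondecreasing in $n$. The fraction of pairs with $n$ below any fixed bound tends to zero as $j\to\infty$. This proves (15).

*Fact 2. If it never stops and is bounded, then $P^*:=\lim_nP_n$ solves the MGARE in $\mathcal D$.*

We have $\Delta(P^*)\succeq0$ and $X_n\uparrow P^*\succ0$. For fixed $t<1$ and large $n$, $tP^*\preceq X_n$, so $f(tP^*)\preceq P_{n+1}\preceq P^*$. Thus $P^*\in\mathcal D$ and $f(P^*)\preceq P^*$. The reverse inequality follows from $P_{n+1}=f(X_n)\preceq f(P^*)$.

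*Sufficiency.* Let $P\in\mathcal D$ satisfy $f(P)\preceq P$. Monotonicity and induction give

$$P_n\preceq f^n(Q)\preceq P\quad\text{for all }n. \tag{16}$$

So the recursion never stops and is bounded. By Fact 2, its limit $P^*\preceq P$ is a solution. Since $P$ was arbitrary, $P^*$ is the least solution in $\mathcal D$. Taking $P=P^*$ in (16) gives $f^n(Q)\to P^*$.

Now (7), applied to $P^*$, and (15) are the two inequalities in (13). Therefore

$$\overline J\le\operatorname{Tr}(P^*\Omega)\le\underline J\le\overline J .$$

*Necessity.* Suppose the recursion stops at $N$. For any $\lambda>0$, choose $e$ with $e^T\Delta(P_N)e=-\lambda$. Fix a control policy. Let the attackers play $v_k=\pm e$ in slot $k$ and follow it with an $N$-block. By (8) and (14), these $N+1$ slots cost at least $\mathbb E\,h_{P_N}(u_k,\pm e)$. Moreover,

$$\tfrac12\big[h_{P_N}(u,e)+h_{P_N}(u,-e)\big]=h_{P_N}(u,0)+\lambda\ge\lambda .$$

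Since $(x_k,B_k,u_k)$ does not depend on this choice of sign, one of the two deterministic signs gives a cost of at least $\lambda$. Repeating this, with the signs chosen successively, gives $J\ge\lambda/(N+1)$. As $\lambda$ and the control policy were arbitrary, $\overline J=\infty$.

Hence, if $\overline J<\infty$, the recursion never stops, and (15) gives $\operatorname{Tr}(X_n\Omega)\le\overline J$ for all $n$. Since $\Omega\succ0$, the recursion is bounded. Fact 2 completes the proof. ∎

**Remark 1** *(Limits of Finite-horizon Values).* Theorem 1 also holds if the value is defined as the common finite limit of the upper and lower values of the $K$-slot average cost.

If the recursion never stops, one $K$-block bounds the lower value from below by $K^{-1}\sum_{n<K}\operatorname{Tr}(X_n\Omega)$. Together with (7), this gives part (a), and it gives the boundedness needed in part (b).

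If the recursion stops at $N<K$, the attackers play zero until the last $N+1$ slots and then use the sign argument. The earlier costs are nonnegative, so the upper value is infinite.

### D. Proofs of Theorems 2 and 3

*Theorem 2.* Put $H=(G^{-1}-T^{-1})^{-1}\succ0$. For any vectors $y,z$, the choice $p=G(y+z)$ gives

$$|y+z|_G^2=\big(2p^Ty-|p|^2_{T^{-1}}\big)+\big(2p^Tz-|p|^2_{H^{-1}}\big)\le|y|_T^2+|z|_H^2. \tag{17}$$

Let $E\succ0$ be the difference of the two sides of (10). Taking $y=Ax+Bu$ and $z=\bar Cv$ in (17) yields

$$h_G(u,v)\le|u|_{R^c}^2+|Ax+Bu|_T^2-|v|_E^2 .$$

Setting $x=0$ and $u=0$ gives $\Delta(G)\succeq E$, so $G\in\mathcal R$. Taking $\min_u\max_v$ and then $\mathbb E_B$ gives $f(G)\preceq g(T)=G$, by (3) and (9). Theorem 1(a) now applies.

If the entries of $C$ are uncorrelated, then $\mathbb E[\tilde C^TG\tilde C]$ is diagonal. Its entries are $\sum_iG_{ii}\operatorname{Var}(C_{ij})\le\sigma^2\operatorname{Tr}(T)$. ∎

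*Theorem 3.* The map $\mathcal L(Y)=\mathbb E[M^TYM]$ has matrix $\mathbb E[M\otimes M]^T$. By (11), $T_0=\sum_{j\ge0}\mathcal L^j(I)\succeq I$.

In (9), with $T=cT_0$, try two actions.

- The action $u=-(R^c)^{-1}B^T\Gamma^+Ax$ gives $Ax+Bu=Mx$ and $|u|^2_{R^c}=|Ax|^2_{\Gamma^+}\le\|A\|^2\operatorname{Tr}(\Gamma^+)|x|^2$.
- The action $u=0$ costs at most $c\|T_0\|\,\|A\|^2|x|^2$.

Using the better one for each $B$, and applying (12), we obtain

$$g(cT_0)\preceq Q+c(T_0-I)+\|A\|^2\,\mathbb E\min\{\operatorname{Tr}\Gamma^+,c\|T_0\|\}\,I\prec cT_0 .$$

The expectation is $o(c)$ by dominated convergence, so (12) holds for all large $c$. Theorem 2 then gives the value.

Finally, let $\|A\|>1$. As $\xi\downarrow0$, $\kappa_\xi$ increases to $\kappa=\mathbb E\operatorname{Tr}\Gamma^+$. If $\kappa=\infty$, then $c_\xi\to\infty$. Otherwise,

$$c_\xi\to\|A\|^2(\kappa+\|Q\|)>\|Q\|+\|A\|^2\kappa .$$

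In both cases $c_\xi$ satisfies (12) for all small $\xi$. ∎
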